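# Maximum Likelihood Estimation of Mean Residual Life with Splines of Arbitrary Degree

Claude

*Autonomous unpublished manuscript*

## Abstract

Na, Kim and Park estimate mean residual life from a complete sample by maximizing the likelihood over piecewise linear failure rates with a knot at every observation. We ask whether the method still works for nonnegative splines of degree $m\ge2$, where their explicit solution is lost. For every sample and every knot sequence, we prove that up to the largest observation the fitted reliability function is within $Cm^4q/n$ of the empirical one. Here $q$ is the largest number of observations in a knot interval and $C$ is an absolute constant. For a continuous life distribution with finite variance, a knot at every observation and $m=o(n^{1/8})$, the resulting $m$ times differentiable estimator of mean residual life therefore has the same Gaussian limit as the empirical estimator, on compact intervals where the reliability is positive. Examples show that the rate $q/n$ is attained and that the underlying inequality for failure counts needs a constant of at least $m$.

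## 1. Introduction

Consider a positive lifetime $X$ with distribution $F$, reliability function $\overline F=1-F$ and finite mean. Its mean residual life (MRL) at an age $x$ with $\overline F(x)>0$ is

$$e(x)=E(X-x\mid X>x)=\frac{E(X)-\int_0^x\overline F(u)\,du}{\overline F(x)}. \tag{1.1}$$

Substituting the sample mean $\overline X$ and the empirical reliability function $\overline F_n$ gives the estimator $e_n(x)$ of Yang (1978), who proves its uniform consistency and weak convergence on compact intervals. Hall and Wellner (2017) extend these results to the half line.

The function $e_n$ jumps at the observations. Na, Kim and Park [7] remove the jumps by using the spline estimator of Klotz (1982) in place of $\overline F_n$. That estimator maximizes the likelihood over continuous failure rates that are linear between successive observations. Whittemore and Keller (1986) study related estimators for censored data. The MRL estimator of [7] has one continuous derivative, and its theory rests on an explicit formula for the maximizer.

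It is natural to ask for more derivatives by using quadratic, cubic or higher splines with the same knots. Papp and Alizadeh (2014) show how to compute maximum likelihood estimates over nonnegative splines by conic programming. It is not clear, however, that the estimate is even consistent. The model has more parameters than observations and no penalty, whereas the method of sieves of Geman and Hwang (1982) lets the model grow slowly. Moreover, the likelihood equations no longer separate.

In this paper we show that the method works for every degree. The main result is a deterministic inequality between the fitted and the observed numbers of failures. It holds for all samples and all knots, with a constant that is polynomial in the degree.

Closeness of a fitted distribution function to the empirical one is known under shape constraints; see Kiefer and Wolfowitz (1976) and Dümbgen and Rufibach (2009). Our inequality needs no assumption on $F$. Its independence of the knot positions is analogous to the theorem of Shadrin (2001) on least squares spline projections, which we do not use. We know of no earlier inequality of this kind for the likelihood maximizer over all nonnegative splines of degree $m\ge2$, and of no consistency theorem for it when every observation is a knot.

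Section 2 defines the estimator and states the theorems. Section 3 proves the upper bounds and the limit theorems. Section 4 gives the examples behind the lower bounds.

## 2. The Proposed Estimator

Let $X_1,\dots,X_n$ be positive observations, with ties allowed. Choose a degree $m\ge1$ and knots $0=\xi_0<\xi_1<\dots<\xi_K=X_{(n)}$. Both may depend on the data. Put

$$q=\max_{1\le j\le K}\#\{i:\xi_{j-1}<X_i\le\xi_j\}.$$

Thus $q=1$ when the observations are distinct and each is a knot.

Let $S$ be the space of functions in $C^{m-1}[0,\xi_K]$ that are polynomials of degree at most $m$ on each knot interval. Write

$$N(x)=\#\{i:X_i\le x\},\qquad Y(x)=\#\{i:X_i\ge x\}.$$

Let $\hat\lambda$ be any maximizer of the log-likelihood

$$l(\lambda)=\sum_{i=1}^n\ln\lambda(X_i)-\int_0^{\xi_K}Y(u)\lambda(u)\,du$$

over all nonnegative $\lambda\in S$. A maximizer exists by Lemma 3.1. On $[0,\xi_K]$ define

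$$\widehat{\overline F}(x)=\exp\Big(-\int_0^x\hat\lambda(u)\,du\Big),\qquad \hat e(x)=\frac{\overline X-\int_0^x\widehat{\overline F}(u)\,du}{\widehat{\overline F}(x)}. \tag{2.1}$$

The estimator $\hat e$ has $m$ continuous derivatives. For $m=1$, with knots at the distinct observations, it is the estimator of [7]. The fitted number of failures up to age $x$ is

$$A(x)=\int_0^xY(u)\hat\lambda(u)\,du. \tag{2.2}$$

One could instead require nonnegative B-spline coefficients, as in Rosenberg (1995). The likelihood equations then share each failure among the few B-splines that cover it, which keeps $A$ close to $N$. For $m\ge2$ this is a different estimator. For instance, take $n=K=1$, $X_1=1$ and $m=2$. Since $\int_0^1s=\frac34s(\frac13)+\frac14s(1)$ for quadratics $s$, our maximizer is $(3x-1)^2$, whose Bernstein coefficients are $1,-2,4$. The following theorem allows for such cancellation.

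**THEOREM 2.1** There is an absolute constant $C$ such that, for every sample, degree, knot sequence and maximizer as above,

$$\sup_{0\le x\le X_{(n)}}|N(x)-A(x)|\le Cm^4q \tag{2.3}$$

and

$$\sup_{0\le x\le X_{(n)}}\big|\widehat{\overline F}(x)-\overline F_n(x)\big|\le \frac{Cm^4q}{n}. \tag{2.4}$$

For the limit theorems the observations are a random sample from $F$, and $m$ and $q$ may vary with $n$. If the choices above are not measurable, probabilities are to be read as outer probabilities. We use three assumptions.

A1. $F$ is continuous and $F(0)=0$.

A2. $0<T<\infty$ and $\overline F(T)>0$.

A3. $E(X)<\infty$.

**THEOREM 2.2** Assume A1–A3 and $m^4q/n\to0$ almost surely. Then, almost surely,

$$\sup_{0\le x\le T}|\hat e(x)-e_n(x)|=O(m^4q/n)\quad\text{and}\quad\sup_{0\le x\le T}|\hat e(x)-e(x)|\to0.$$

**THEOREM 2.3** Assume A1–A3, $E(X^2)<\infty$, and $m^4q/\sqrt n\to0$ in probability. Then $\sqrt n(\hat e-e)$ converges weakly, in the uniform norm on $[0,T]$, to the centered Gaussian process with covariance

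$$\Gamma(x,y)=\frac{\operatorname{Var}(X\mid X>y)}{\overline F(x)},\qquad x\le y.$$

With a knot at every observation, Theorem 2.2 covers $m=o(n^{1/4})$ and Theorem 2.3 covers $m=o(n^{1/8})$. Neither requires $F$ to have a density.

**THEOREM 2.4** (a) Let $n>m\ge1$ and $\eta>0$. There is a sample of $n$ distinct values for which, with knots at the observations, $\sup|N-A|\ge m-\eta$.

(b) Let $F$ be uniform on $[0,1]\cup[2,3]$ and let $T=5/2$. Fix $m$ and a sequence of positive integers $q=o(n)$, and place the knots at $X_{(q)},X_{(2q)},\dots$ and $X_{(n)}$. Then almost surely, for all large $n$,

$$\sup_{0\le x\le T}|\hat e(x)-e_n(x)|\ge\frac{q}{13n}.$$

Thus, for fixed degree and the knots in (b), $\hat e-e_n$ is uniformly $o_p(n^{-1/2})$ for all $F$ and $T$ satisfying A1–A3 if and only if $q=o(\sqrt n)$. The best power of $m$ in (2.3) lies between 1 and 4, and we do not determine it.

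## 3. Proof of Theorems

Put $k=m+1$, $d\mu=Y(u)\,du$ and $D=N-A$. The letter $C$ denotes absolute constants, which may change from line to line.

The likelihood equations provide a positive quadrature formula for $S$. Applying it to a cut-off version of $\hat\lambda$ bounds a local average of $D$ in terms of the nearby fitted number of failures. Near an extreme value of $D$ that number is small, and this gives (2.3).

The first lemma is the usual Lagrange multiplier argument for a positivity constraint.

**LEMMA 3.1** A maximizer exists. For each maximizer $\hat\lambda$ there is a finite positive measure $\nu$ on $[0,\xi_K]$ such that $\hat\lambda\,d\nu=dN$ and $\int s\,d\nu=\int s\,d\mu$ for all $s\in S$.

**PROOF** The quantity $\|s\|=\int|s|\,d\mu$ is a norm on the finite dimensional space $S$. Hence $l(\lambda)\le n\ln(c\|\lambda\|)-\|\lambda\|$ for $\lambda\ge0$, with $c$ independent of $\lambda$. Since $l$ is upper semicontinuous and $l(1)$ is finite, the maximum is attained, and $\hat\lambda(X_i)>0$ for all $i$.

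Define

$$G(s)=\int s\,d\mu-\sum_{i=1}^n\frac{s(X_i)}{\hat\lambda(X_i)}.$$

Differentiating $l(\hat\lambda+ts)$ at $t=0+$ and $l(t\hat\lambda)$ at $t=1$ gives

$$G(s)\ge0\quad\text{for } 0\le s\in S,\qquad G(\hat\lambda)=0. \tag{3.1}$$

Since $1\in S$, it follows that $|G(s)|\le G(1)\sup|s|$. A Hahn–Banach extension of $G$ to $C[0,\xi_K]$ has norm $G(1)$, so it is represented by a positive measure $\nu_0$. By (3.1), $\hat\lambda\,d\nu_0=0$. Take $\nu=\nu_0+\sum_i\delta_{X_i}/\hat\lambda(X_i)$. □

Write $\omega=\nu-\mu$. Then $\omega$ annihilates $S$, $dD=\hat\lambda\,d\omega$, and $D(0)=D(\xi_K)=0$.

A spline multiplied by a smooth function is generally not a spline. The next lemma supplies an exact correction.

**LEMMA 3.2** Let $\phi\in C^k(\mathbb R)$ be constant on $[\xi_K,\infty)$, and put

$$H(u,x)=\frac1{m!}\frac{\partial^k}{\partial u^k}\{\phi(u)(u-x)^m\}.$$

If $\lambda\in S$, then $S$ also contains

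$$s(x)=\phi(x)\lambda(x)+\int_x^{\xi_K}H(u,x)\lambda(u)\,du. \tag{3.2}$$

**PROOF** The space $S$ is spanned by the functions $(t-x)_+^m$, where $t$ is an interior knot or $t\ge\xi_K$. Let $\lambda$ be one of them. For $x<t$, expand $u\mapsto\phi(u)(u-x)^m$ about $x$ by Taylor's formula and evaluate at $t$:

$$\phi(t)(t-x)^m=\phi(x)(t-x)^m+\int_x^tH(u,x)(t-u)^m\,du.$$

Since $H(u,x)=0$ for $u>\xi_K$, this gives $s(x)=\phi(t)\lambda(x)$. For $x\ge t$ both $s$ and $\lambda$ vanish. Hence $s=\phi(t)\lambda\in S$. □

We now choose $\phi$ so that $H$ grows only linearly with the degree.

**LEMMA 3.3** There is a nondecreasing $\phi\in C^k(\mathbb R)$, equal to 0 on $(-\infty,0]$ and to 1 on $[k,\infty)$, with the following properties for $0<u<k$.

(i) $|(\phi P)^{(k)}(u)|/m!\le Ck$ for every monic polynomial $P$ of degree $m$ whose zeros are real and have modulus at most $\max(u,1/k)$.

(ii) $|H(u,x)|\le Ck(1-x/k)^m$ for $0\le x\le u$.

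**PROOF** For $\operatorname{Re}z>-1/k$ put

$$r(z)=\Big(\frac z{z+1/k}\Big)^k\Big(\frac{k-z}{k+z}\Big)^k\frac z{(1+z)^3},\qquad Z=\int_0^kr(u)\,du,\qquad \varphi(z)=\frac1Z\int_0^zr(\zeta)\,d\zeta.$$

Since $k\ge2$, on $[1/2,1]$ the three factors of $r$ are at least $\exp(-2)$, $1/9$ and $1/8$. Thus $1/Z\le C$. Let $\phi=\varphi$ on $[0,k]$ and extend it by constants. Then $\phi\in C^k(\mathbb R)$, because $r$ vanishes to order at least $k$ at both ends.

In the closed right half-plane the first two factors of $r$ have modulus at most 1, and the third has modulus at most $|1+z|^{-2}$. Along any segment in this half-plane,

$$\int\frac{|dz|}{|1+z|^2}\le\pi. \tag{3.3}$$

Indeed, if $z_0$ is the point of the segment nearest to $-1$, then $|1+z|^2\ge1+|z-z_0|^2$. In particular $\varphi$ is bounded in the half-plane.

For a polynomial $P$ of degree $m$ and any constant $c$, Cauchy's formula on a contour around $u$ gives

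$$\frac{(\phi P)^{(k)}(u)}{m!}=\frac k{2\pi i}\oint\frac{(\varphi(z)-c)P(z)}{(z-u)^{m+2}}\,dz. \tag{3.4}$$

To prove (i), take $c=0$. The integrand is $O(|z|^{-2})$, so the contour can be moved to the imaginary axis. For $z=iy$ the ratio $|z|/|z+1/k|$ increases with $|y|$, and hence

$$|\varphi(z)|\le\frac1Z\Big|\frac z{z+1/k}\Big|^m\int_0^{|y|}\frac{v\,dv}{(1+v^2)^{3/2}}\le\frac1Z\Big|\frac z{z+1/k}\Big|^m\min(y^2,1).$$

Each zero $t$ of $P$ satisfies $|z|\,|z-t|\le|z+1/k|\,|z-u|$ on this axis, both when $|t|\le1/k$ and when $|t|\le u$. The integrand in (3.4) therefore has modulus at most $Z^{-1}\min(1,y^{-2})$. This proves (i).

For $x\le1$, part (ii) follows from (i), since $(1-x/k)^m\ge1/3$. Now let $1<x\le u<k$, and put

$$a=x-(1-x/k)>0,\qquad b=k^2/a,\qquad\rho=\frac{k-a}{k+a}.$$

The disc with diameter $[a,b]$ is $\{z:|k-z|\le\rho|k+z|\}$. It lies in the right half-plane and contains $u$ and $k$ in its interior. Integrating $r$ from $k$ and using (3.3), we get $|\varphi-1|\le\pi\rho^k/Z$ on this disc.

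The map $z\mapsto(z-x)/(z-u)$ sends the boundary circle to a circle centered on the real axis, or to a point. Its modulus on the boundary is therefore largest at $a$ or at $b$. At $a$ the modulus is at most 1, and at $b$ it is at most

$$\frac{b-a}{b-k}=\frac{k+a}k.$$

Since $k-a=(1+1/k)(k-x)$, on the boundary we obtain

$$|\varphi(z)-1|\,\Big|\frac{z-x}{z-u}\Big|^m\le\frac\pi Z\Big(\frac{k-a}k\Big)^k\le\frac{3\pi}Z(1-x/k)^k.$$

Finally, $u-a\ge1-x/k$ and $b-u\ge b-k\ge k-a\ge1-x/k$. The Poisson integral formula then gives

$$\oint\frac{|dz|}{|z-u|^2}=\frac\pi{u-a}+\frac\pi{b-u}\le\frac{2\pi}{1-x/k}.$$

Using this circle in (3.4), with $c=1$ and $P(z)=(z-x)^m$, proves (ii). □

Put $w=2m(2k^2+1)$, so that $w\le18m^3$.

**LEMMA 3.4** Let $I$ be a union of $w$ consecutive knot intervals, and suppose that $\mu$ has density at most $M$ almost everywhere on $I$. Then there is a probability density $g$ on $I$ such that

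$$\Big|\int_Ig(u)D(u)\,du\Big|\le CkM\int_I\hat\lambda(u)\,du.$$

**PROOF** Divide $I$ into $2k^2+1$ blocks of $2m$ knot intervals each, and let $J=[\xi_{i-m},\xi_{i+m}]$ be a shortest block. At least $k^2$ blocks lie on one side of $J$. The endpoint of $I$ on that side is at distance at least $k^2|J|$ from $\xi_i$.

Make the affine change of variable that sends $\xi_i$ to 0 and this endpoint to $k$. Transport the measures and splines, and rescale the density bound $M$ accordingly. The product $M\int_I\hat\lambda$ is unchanged. If the orientation is reversed, the cumulative function of $\hat\lambda\,d\omega$ only changes sign, apart from its jump points, because the total mass is zero. We may therefore assume that

$$\xi_i=0,\qquad k\text{ is a knot},\qquad[0,k]\subset I,\qquad|J|\le1/k.$$

Take $\phi$ from Lemma 3.3 and integrate (3.2), with $\lambda=\hat\lambda$, against $\omega$. The result is zero by Lemma 3.2. We have $\int\phi\,dD=-\int\phi'D$, and $H(u,x)=0$ for $u\notin(0,k)$. Fubini's theorem therefore gives

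$$\int_0^k\phi'(u)D(u)\,du=\int_0^k\hat\lambda(u)Q(u)\,du,\qquad Q(u)=\int_{x\le u}H(u,x)\,d\omega(x).$$

With $g=\phi'$, it remains to show that $|Q(u)|\le CkM$ for $0<u<k$.

First consider the contribution of $x\le0$. Extend the knot sequence at both ends by arbitrary simple knots. Let $B_j$ be the B-spline with knots $\xi_j,\dots,\xi_{j+m+1}$, normalized so that $\sum_jB_j=1$. These functions are continuous and nonnegative. Marsden's identity (de Boor, 1978, Chapter IX) states that

$$(z-x)^m=\sum_j\psi_j(z)B_j(x),\qquad\psi_j(z)=(z-\xi_{j+1})\cdots(z-\xi_{j+m}).$$

Hence

$$W(z):=\int_{x\le0}(z-x)^m\,d\omega(x)=\sum_j\beta_j\psi_j(z),\qquad\beta_j=\int_{x\le0}B_j\,d\omega.$$

Since $\omega$ annihilates $B_j$, we have $\beta_j=0$ unless 0 is interior to the support of $B_j$. In that case the support lies in $J$, so the zeros of $\psi_j$ lie in $[-1/k,1/k]$.

Both $\int_{x\le0}B_j\,d\nu$ and $\int_{x\le0}B_j\,d\mu$ lie between 0 and $\int B_j\,d\nu=\int B_j\,d\mu$. Consequently

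$$\sum_j|\beta_j|\le\mu(J)\le M/k. \tag{3.5}$$

The contribution of $x\le0$ to $Q(u)$ is $(\phi W)^{(k)}(u)/m!$. By (3.5) and Lemma 3.3(i), its modulus is at most $CM$.

Next consider $0<x\le u$. Since $k$ is a knot, $\omega$ annihilates $(k-x)_+^m$. Thus (3.5) gives

$$\Big|\int_{(0,k]}(1-x/k)^m\,d\omega\Big|=\frac{|W(k)|}{k^m}\le\frac Mk(1+k^{-2})^m\le M.$$

Also $\int_{(0,k]}(1-x/k)^m\,d\mu\le Mk/(m+1)=M$. It follows that

$$\int_{(0,k]}(1-x/k)^m\,d(\mu+\nu)\le3M.$$

By Lemma 3.3(ii), the contribution of $0<x\le u$ to $Q(u)$ has modulus at most $CkM$. □

**PROOF OF THEOREM 2.1** Put $L=wq$ and $R=n-N$. Call a union $I=[c,d]$ of $w$ consecutive knot intervals a window. The interval $(c,d]$ contains at most $L$ observations. If $R(d)\ge L$, then $R(d)\le Y\le2R(d)$ on $(c,d]$. Lemma 3.4 with $M=2R(d)$ then provides a probability density $g$ on $I$ with

$$\Big|\int_IgD\Big|\le Cm\{A(d)-A(c)\}. \tag{3.6}$$

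Suppose that $\sup D>3L+1$, and choose $x$ with $D(x)\ge\sup D-1$. Then $N(x)>3L$. Let $d$ be the largest knot with $N(d)\le N(x)-L$. We have

$$d<x,\qquad R(d)\ge L,\qquad N(d)>N(x)-L-q>L.$$

So there is a window $I=[c,d]$ ending at $d$, and $N(x)-N(c)\le3L$. Since $A$ is nondecreasing, $D\ge D(x)-3L$ on $I$. Since $D(c)\le D(x)+1$,

$$A(d)-A(c)\le A(x)-A(c)\le3L+1.$$

Now (3.6) gives $\sup D\le CmL$.

Suppose next that $\inf D<-3L-1$, and choose $x$ with $D(x)\le\inf D+1$. Since $D(\xi_K)=0$, we have $R(x)>3L$. Let $c$ be the first knot with $c\ge x$. Then $R(c)>2L$, so there is a window $I=[c,d]$ starting at $c$. It satisfies $R(d)>L$ and $N(d)-N(x)\le2L$. Thus $D\le D(x)+2L$ on $I$. Since $D(d)\ge D(x)-1$,

$$A(d)-A(c)\le A(d)-A(x)\le2L+1.$$

Now (3.6) gives $\inf D\ge-CmL$. As $L\le18m^3q$, this proves (2.3).

For (2.4), put $\Delta=\sup|D|$ and $\gamma=2\Delta+q$. Let $R(x)>0$. The function $1/Y$ is positive and nondecreasing, and $dD$ gives every interval a mass of modulus at most $2\Delta$. Integrating over the level sets of $1/Y$ gives

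$$\Big|\int_{(0,x]}\frac{dN}Y-\int_0^x\hat\lambda(u)\,du\Big|=\Big|\int_{(0,x]}\frac{dD}Y\Big|\le\frac{2\Delta}{R(x)}.$$

At a failure time $t\le x$ of multiplicity $h=Y(t)-R(t)\le q$,

$$0\le\ln\frac{Y(t)}{R(t)}-\frac h{Y(t)}\le q\Big(\frac1{R(t)}-\frac1{Y(t)}\Big).$$

Summed over the distinct failure times up to $x$, the logarithms give $-\ln\overline F_n(x)$ and the right side telescopes to at most $q/R(x)$. Hence

$$\big|\ln\widehat{\overline F}(x)-\ln\overline F_n(x)\big|\le\gamma/R(x).$$

Wherever $R(x)\ge\gamma$, it follows that $|\widehat{\overline F}(x)-\overline F_n(x)|\le2\gamma/n$.

If $n<\gamma$, then (2.4) follows trivially from (2.3). Otherwise let $x_0$ be the first failure time with $R(x_0)<\gamma$. Just before $x_0$ we have $\gamma\le R<\gamma+q$. By the preceding bound and monotonicity, both reliability functions lie in $[0,4\gamma/n]$ from $x_0$ on. Their difference is therefore at most $4\gamma/n$ everywhere, and (2.4) follows from (2.3). □

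**PROOF OF THEOREM 2.2** Let $\delta_n$ be the left side of (2.4). By (2.1) and the definition of $e_n$,

$$\widehat{\overline F}(x)\{\hat e(x)-e_n(x)\}=\int_0^x\{\overline F_n(u)-\widehat{\overline F}(u)\}\,du+e_n(x)\{\overline F_n(x)-\widehat{\overline F}(x)\}.$$

Also $x+e_n(x)\le\overline X/\overline F_n(x)$. Whenever $\overline F_n(T)>\delta_n$, we therefore have

$$\sup_{0\le x\le T}|\hat e(x)-e_n(x)|\le\frac{\overline X\,\delta_n}{\overline F_n(T)\{\overline F_n(T)-\delta_n\}}. \tag{3.7}$$

The first assertion follows from (2.4) and the strong law of large numbers. The strong law and the Glivenko–Cantelli theorem, applied in (1.1), show that $e_n\to e$ uniformly on $[0,T]$ almost surely. This gives the second assertion. □

**PROOF OF THEOREM 2.3** By (2.4) and (3.7), $\sqrt n\sup_{[0,T]}|\hat e-e_n|\to0$ in probability. It remains to recall why the limit theorem of Yang (1978) holds under our assumptions. We have

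$$e_n(x)-e(x)=\frac1{n\overline F_n(x)}\sum_{i=1}^n\{X_i-x-e(x)\}\mathbf 1(X_i>x).$$

The functions $t\mapsto\mathbf 1(t>x)$ and $t\mapsto t\mathbf 1(t>x)$ form VC classes with square integrable envelope $1+t$, so they are Donsker (van der Vaart and Wellner, 1996, Chapters 2.5–2.6). The function $x+e(x)$ is bounded on $[0,T]$. The summands are centered, and for $x\le y$ their covariance is $\overline F(y)\operatorname{Var}(X\mid X>y)$. Slutsky's lemma completes the proof. □

## 4. Examples

The two examples below prove the two parts of Theorem 2.4.

**EXAMPLE 4.1** We show that nearly $m$ failures can be fitted before the first one is observed. Let $n>m$ and $0<\varepsilon<\delta<1$. Take distinct observations with

$$1=X_{(1)}<\dots<X_{(m)}<1+\varepsilon,\qquad X_{(m+1)}=1+\delta,\qquad X_{(n)}\le1+2\delta,$$

and use them as knots.

Let $p$ be the polynomial that agrees with $\hat\lambda$ on $[0,1]$. It is nonnegative there, and $n\int_0^1p=A(1)\le A(\xi_K)=n$. Its coefficients are therefore bounded in terms of $m$ alone. In particular $p\ge-c\delta$ on $[0,1+2\delta]$, where $c$ depends only on $m$.

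On $[0,1+\delta]$ the difference $\hat\lambda-p$ is a linear combination of the functions $(x-X_{(i)})_+^m$ with $i\le m$. So we can write

$$\hat\lambda-p=\sum_{j=0}^{m-1}a_jg_j,$$

where $g_j(x)$ is the divided difference of $t\mapsto(x-t)_+^m$ at $X_{(1)},\dots,X_{(j+1)}$.

Keep $\delta$ fixed and let $\varepsilon\to0$. Then $g_j(x)\to(-1)^j\binom mj(x-1)_+^{m-j}$ uniformly. These limits are linearly independent and $\int_0^{1+\delta}|\hat\lambda-p|$ stays bounded, so the $a_j$ stay bounded. The limits vanish at 1, and hence

$$\hat\lambda(X_{(i)})-p(X_{(i)})\to0\qquad\text{for } i\le m.$$

For small $\varepsilon$, the polynomial $s=p+(c+1)\delta$ is thus nonnegative on $[0,\xi_K]$ and satisfies $s(X_{(i)})\ge\hat\lambda(X_{(i)})$ for $i\le m$. By (3.1),

$$m\le\int s\,d\mu=A(1)+O(\delta),$$

where the implied constant depends only on $m$ and $n$. Since $N=0$ on $[0,1)$, we have $\sup|N-A|\ge A(1)$. Taking $\delta$ small proves Theorem 2.4(a). □

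**EXAMPLE 4.2** Take $F$, $T$ and the knots as in Theorem 2.4(b). All statements below hold almost surely for large $n$.

Let $[c,d]$ be the knot interval that contains $(1,2)$. Since $q=o(n)$, the Glivenko–Cantelli theorem gives $c\to1$ and $d\to2$. The interval $(c,d]$ contains exactly $q$ observations, and $Y\ge n/3$ on it.

By (2.3), $A(d)-A(c)=O(q)$, so $\int_c^d\hat\lambda=O(q/n)$. On $[c,d]$, which has length at least 1, $\hat\lambda$ is a nonnegative polynomial of fixed degree. Hence $\sup_{[c,d]}\hat\lambda=O(q/n)$.

One of the intervals $(c,1]$ and $(2,d]$ contains at least $q/2$ observations. Call it $U$; its length tends to zero. The derivative of $x+\hat e(x)$ is $\hat\lambda(x)\hat e(x)$, and $\hat e$ is bounded on $[0,T]$ by Theorem 2.2. So $x+\hat e(x)$ changes by $o(q/n)$ across $U$.

The step function $x+e_n(x)$, on the other hand, jumps by $e_n(t)/Y(t)$ at each observation $t$ in $U$. Since $e\ge1/2$ on $[1,2]$, continuity of $e$ and uniform consistency give $e_n\ge1/3$ on $[c,d]$. So $x+e_n(x)$ increases by at least $q/(6n)$ across $U$.

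It follows that $|\hat e-e_n|\ge q/(13n)$ at one of the endpoints of $U$. This proves Theorem 2.4(b). □
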